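\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\top}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title[The number of change points found by binary segmentation]{The number of change points found by binary segmentation in linear models with heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain the asymptotic distribution of the number of change points that binary segmentation reports in a linear regression, when segments are tested with the standardized cumulative sum (CUSUM) statistic and a critical value of Darling--Erd\H{o}s size. Covariates and errors may be dependent and heteroscedastic. If the coefficients are constant, the number is asymptotically negative binomial in total variation, with explicit parameters that are free of nuisance parameters. The Darling--Erd\H{o}s law corresponds to the atom at zero. If the coefficients change, the number is a constant plus two independent negative binomial variables. Heteroscedasticity can make this constant larger than the true number of changes. At a fixed significance level, small changes are reported with a multiplicity that grows like a power of $\log N$. The proof shows that the false detections form a Yule process with immigration, in which logarithmic scale plays the role of time.
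\end{abstract}

\maketitle

\section{Introduction}

When a regression is fitted to a long economic or financial series, one usually wants to know not only whether its coefficients changed, but how often. The standard tool is binary segmentation (Vostrikova, 1981a): test for a change, cut the sample where the statistic is largest, and repeat on both parts. Horv\'ath, Rice and Zhao (2025), henceforth HRZ, proved that the standardized CUSUM of the weighted residuals retains the limit law of Darling and Erd\H{o}s (1956) when covariates and errors are heteroscedastic. They then counted breaks in macroeconomic and asset pricing models by binary segmentation with the $5\%$ critical value. Their theory describes the first test of this procedure. We describe its final output.

Tests for a single change under heteroscedasticity are also given by Zhou (2013), G\'orecki et al.\ (2018) and Heinrichs and Mies (2026). For binary segmentation, Venkatraman (1992) and Fryzlewicz (2014) prove consistency with thresholds large enough to exclude all false cuts. Bai (1997) and Bai and Perron (1998) analyze sequential tests that ignore a fixed fraction at both ends of every segment. Fang et al.\ (2020) approximate false positive probabilities of segmentation methods, and Hyun et al.\ (2021) make inference conditionally on the selected cuts. Cai and Zhou (2026) give a bootstrap version for non-stationary series that finds the right number of changes with a prescribed asymptotic probability, and Viti and Holler (2026) study finite sample calibration. We know of no published result on the distribution of the number of cuts when the threshold is an extreme value critical value.

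We consider the model
\begin{equation}\label{model}
y_i=x_i^\T\beta_r+\epsilon_i,\qquad k_{r-1}<i\le k_r,\quad 1\le r\le R+1,
\end{equation}
with $x_i\in\mathbb R^d$, $k_0=0$ and $k_{R+1}=N$, and the hypotheses $H_0:R=0$ and $H_A:R\ge1$. For an interval $I=(a,b]$ let
\[
S(I)=\sum_{i\in I}x_iy_i,\qquad Q(I)=\sum_{i\in I}x_ix_i^\T,\qquad \hat V(I)=\hat V_b-\hat V_a .
\]
Here the symmetric matrix $\hat V_k$ is the accumulated long run covariance of $x_1\epsilon_1,\dots,x_k\epsilon_k$, or an estimator of it. For $a<k<b$ put $\Pi=Q(a,k]Q(a,b]^{-1}$ and
\begin{equation}\label{stat}
\begin{gathered}
Z=S(a,k]-\Pi S(a,b],\qquad
\Sigma=(I_d-\Pi)\hat V(a,k](I_d-\Pi)^\T+\Pi\hat V(k,b]\Pi^\T,\\
T_{a,b}(k)=(Z^\T\Sigma^{-1}Z)^{1/2},
\end{gathered}
\end{equation}
with $T_{a,b}(k)=0$ if this is undefined. The vector $Z$ is the sum over $(a,k]$ of the covariate weighted residuals of the least squares fit on $(a,b]$. Thus $T_{a,b}$ is the standardized process in Theorem 2.2 of HRZ, computed on the segment.

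Fix a minimal segment length $h=h_N$ and a threshold $u=u_N$. Call $k$ \emph{admissible} in $(a,b]$ if $a+h\le k\le b-h$. Binary segmentation starts from $(0,N]$. If the maximum of $T_{a,b}$ over the admissible points exceeds $u$, it cuts $(a,b]$ at a maximizer and treats both parts in the same way. Let $\hat R_N$ be the total number of cuts.

We find the law of $\hat R_N$ under both hypotheses. The mechanism is as follows. Seen from an end of a segment, the statistic crosses $u$ at distances whose logarithms are nearly a Poisson process. A cut at one crossing leaves the crossings on other scales intact, so all of them are eventually cut. Each cut lies at a local maximum. There one coordinate of the noise behaves like a three-dimensional Bessel process (Williams, 1974; Asmussen et al., 1995), and this produces new crossings on all finer scales, at a higher rate than before. The cuts therefore multiply like a Yule process, and the ends of the sample supply immigrants. The size of such a population is negative binomial (Kendall, 1948).

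Section \ref{s2} treats constant coefficients and Section \ref{s3} treats multiple changes. Section \ref{s4} draws consequences for the critical value, and Section \ref{s5} concludes. The proofs are in Appendices \ref{appA} and \ref{appB}.

\section{The constant coefficient model}\label{s2}

As in Section 2 of HRZ, the second order structure may change abruptly at $M$ unknown times.

\begin{assumption}\label{a1}
There are $0=\tau_0<\tau_1<\dots<\tau_{M+1}=1$ and positive definite matrices $A(t)$ and $D(t)$, constant on each $(\tau_{j-1},\tau_j]$, such that $Ex_ix_i^\T=A(i/N)$.
\end{assumption}

\noindent
The matrix $D(i/N)$ is the long run covariance of $x_i\epsilon_i$, in the sense of the next assumption. We put $V_k=\sum_{i\le k}D(i/N)$. The number $\Delta$ is the size of the changes defined in Section \ref{s3}. Under $H_0$ we set $\Delta=0$ and $1/\Delta=\infty$.

\begin{assumption}\label{a2}
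There are $\rho=\rho_N\ge1$ and standard Brownian motions $W=W_N$ in $\mathbb R^d$ such that, with $\Gamma_N(t)=\int_0^tD^{1/2}(s/N)\,dW(s)$,
\begin{gather*}
\max_k\Big\|\sum_{i\le k}x_i\epsilon_i-\Gamma_N(k)\Big\|=O_P(\rho),\qquad
\max_I\frac{\|Q(I)-EQ(I)\|}{|I|^{1/2}\log N+\rho}=O_P(1),\\
\max_k\|\hat V_k-V_k\|=O_P\big(\rho\min(\rho,1/\Delta)\big).
\end{gather*}
\end{assumption}

\begin{assumption}\label{a3}
$\log(h/\rho^2)/\log\log N\to\infty$ and $\limsup\log h/\log N<1$.
\end{assumption}

\begin{remark}
The third condition of Assumption \ref{a2} is void if $\hat V_k=V_k$, as in the Darling--Erd\H{o}s theorems of HRZ. The first two follow from a Gaussian approximation with error $O_P(\rho)$ for the partial sums of $(x_i\epsilon_i,\,x_ix_i^\T-Ex_ix_i^\T)$.

(i) Let the $(x_i,\epsilon_i)$ be independent, sub-Gaussian and identically distributed between the variance changes, with $Ex_i\epsilon_i=0$. Then $\rho=\log N$ by Zaitsev (1998), and $h$ can be as small as $\exp((\log\log N)^2)$.

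(ii) Let $(x_i,\epsilon_i)$ be a piecewise stationary Bernoulli shift with $\nu>4$ moments, as in Assumptions 2.1--2.3 of HRZ. Theorem 3.1 of Mies and Steland (2023) gives $\rho=N^\zeta$ for some $\zeta<1/2$, and $h$ can be any power of $N$ with exponent in $(2\zeta,1)$.

(iii) If $\nu\ge8$ in (ii), the covariance can be estimated. Let $w=\lfloor N^{1/4}\rfloor$, let $B_i$ be the sum of the full sample weighted residuals over $(i-w,i]$, and put $\hat V_k=w^{-1}\sum_{w\le i\le k}B_iB_i^\T$. With errors in place of residuals, Theorem 4.1 of Mies and Steland (2023) gives the rate $O_P(N^{1-c})$ for some $c>0$. By the Cauchy--Schwarz inequality the residuals add $O_P(N^{7/8})$ if $\Delta\le N^{-1/4}$. So Assumption \ref{a2} holds with $\zeta$ close enough to $1/2$, provided $\Delta\le N^{-\zeta}$.
\end{remark}

The results are expressed through
\begin{equation}\label{lam}
L=\log(N/h),\qquad
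\lambda_q=\lambda_q(u)=\frac{u^qe^{-u^2/2}}{2^{q/2}\Gamma(q/2)}\Big(1-\frac q{u^2}\Big),
\end{equation}
where $\Gamma(\cdot)$ is the Gamma function. Note that $\lambda_{d+2}\sim u^2\lambda_d/d$ as $u\to\infty$.

\begin{assumption}\label{a4}
$u\to\infty$, $u=O((\log\log N)^{1/2})$ and $\limsup 2L\lambda_{d+2}/\log\log N<1$.
\end{assumption}

\noindent
Section \ref{s4} shows that this covers the critical values of all levels below $1-e^{-d/2}$, and hence all levels up to $39\%$ in every dimension.

Let $\NB(r,p)$ be the negative binomial law with generating function $[p/(1-(1-p)z)]^r$, and let $\TV$ be the total variation distance.

\begin{theorem}\label{t1}
If $H_0$ and Assumptions \ref{a1}--\ref{a4} hold, then
\[
\TV\Big(\hat R_N,\ \NB\big(d/u^2,\,e^{-2L\lambda_{d+2}}\big)\Big)\to0 .
\]
\end{theorem}

\noindent
In particular $P\{\hat R_N=0\}=\exp(-2L\lambda_d)+o(1)$. For $h=N^{o(1)}$ this agrees with the limit $\exp(-2e^{-x})$ in Theorem 2.2 of HRZ. The invariance under heteroscedasticity that they found for the first test thus extends to the whole distribution of $\hat R_N$.

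\section{The model with multiple changes}\label{s3}

We now allow changes of fixed or shrinking size.

\begin{assumption}\label{a5}
$k_r=\lfloor N\theta_r\rfloor$ with $0=\theta_0<\dots<\theta_{R+1}=1$, and $\beta_r=\beta_0+\Delta\gamma_r$ with fixed vectors $\gamma_r\ne\gamma_{r+1}$. The size $\Delta=\Delta_N$ satisfies $N^{-1/2+c}\le\Delta\le1$ for some $c>0$.
\end{assumption}

The first cuts are governed by a noiseless version of the algorithm. Let $\gamma(t)=\gamma_r$ on $(\theta_{r-1},\theta_r]$. Define $\phi_{t_1,t_2}(t)$ as $T^2$ in \eqref{stat}, with $S(I)$, $Q(I)$ and $\hat V(I)$ replaced by $\int_IA\gamma$, $\int_IA$ and $\int_ID$. The \emph{noiseless recursion} starts from $(0,1)$. It cuts every open interval $(t_1,t_2)$ that contains some $\theta_r$ at the maximizer of $\phi_{t_1,t_2}$.

\begin{assumption}\label{a6}
At each step of the noiseless recursion the maximizer $\kappa$ is unique, and $\phi_{t_1,t_2}'(\kappa-)>0>\phi_{t_1,t_2}'(\kappa+)$.
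\end{assumption}

\noindent
Corners occur only at the $\theta_r$ and the $\tau_j$. So the recursion ends with cuts $\kappa_1<\dots<\kappa_K$, which include all the $\theta_r$, $1\le r\le R$, and $R\le K\le R+M$. We put $\kappa_0=0$ and $\kappa_{K+1}=1$.

If $M=0$, Assumption \ref{a6} only excludes ties, and $K=R$ (cf.\ Venkatraman, 1992). Indeed, after rescaling, $\phi(t)=\|\psi(t)\|^2/(t(1-t))$ with $\psi$ affine between change points. The function $\|\psi(t)\|^2-t(1-t)\max\phi$ is non-positive and strictly convex on each piece. Hence its zeros in $(0,1)$ are change points, with non-zero one-sided derivatives. Under heteroscedasticity $K>R$ is possible.

\begin{example}\label{ex}
Let $x_i=1$ and $R=1$, with $\theta_1=1/4$ and $|\gamma_2-\gamma_1|=1$. Let $D(t)=\sigma^2<1/5$ for $t\le1/8$ and $D(t)=1$ afterwards. With $G(t)=\int_0^tD$ and $H(t)=(1-2t)G(t)/t^2$,
\[
\phi_{0,1}(t)=\frac{9/16}{G(1)+H(t)}\quad(t\le\tfrac14),\qquad
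\phi_{0,1}(t)=\frac{1/16}{G(t)+t^2/(1-t)}\quad(t\ge\tfrac14).
\]
The second expression decreases. On $(0,1/8]$ we have $H(t)=\sigma^2(1/t-2)$. On $[1/8,1/4]$ the function $H$ is concave in $1/t$, and $H(1/8)=6\sigma^2<1+\sigma^2=H(1/4)$. So the first cut is at $1/8$ and the second is at $1/4$. Assumption \ref{a6} holds with $K=2$, and the change in the variance is reported as a change in the coefficient. Yang (2017) found a different failure of one-at-a-time dating, for breaks in a trend.
\end{example}

Let $\ell=\max\{\log(\Delta^{-2}/h),0\}$.

\begin{theorem}\label{t2}
If $H_A$ and Assumptions \ref{a1}--\ref{a4}, \ref{a5} and \ref{a6} hold, then
\[
\TV\big(\hat R_N,\ K+Y_1+Y_2\big)\to0,
\]
where $Y_1$ and $Y_2$ are independent,
\[
Y_1\sim\NB\big((K+1)d/u^2,\,e^{-2L\lambda_{d+2}}\big),\qquad
Y_2\sim\NB\big(K,\,e^{-2\ell\lambda_{d+2}}\big).
\]
With probability tending to one, every cut lies within $N/\log N$ of one of $N\kappa_0,\dots,N\kappa_{K+1}$, and each of $N\kappa_1,\dots,N\kappa_K$ has a cut within this distance.
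\end{theorem}

\noindent
The variable $Y_1$ is what Theorem \ref{t1} would give on $K+1$ segments with known ends. The variable $Y_2$ is the effect of estimating these ends: each of the $K$ points is reported a geometrically distributed number of times. For changes of fixed size, $\ell=0$ and $Y_2=0$.

\section{The choice of the critical value}\label{s4}

In this section $u\to\infty$, and the other assumptions of Theorem \ref{t1} or \ref{t2}, apart from Assumption \ref{a4}, are in force. Under $H_0$ we put $K=\ell=0$. We suppose that $\ell/L\to\varrho$.

By Theorem \ref{t1}, a first test of level $\omega$ corresponds to $\exp(-2L\lambda_d)\to1-\omega$. If $L/\log N$ converges, the Darling--Erd\H{o}s and Vostrikova critical values used by HRZ are of this form, with $\omega$ at most the nominal level.

\begin{corollary}\label{c1}
Let $\exp(-2L\lambda_d)\to1-\omega$ with $0<\omega<1-e^{-d/2}$, and put $\vartheta=-(2/d)\log(1-\omega)$. Then Assumption \ref{a4} holds, and
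\[
P\big\{\hat R_N-K\le(\log N)^{\vartheta x}\big\}\to
\begin{cases}0,&0\le x<\varrho,\\ (1-\omega)^{(K+1)(1-x)},&\varrho<x\le1.\end{cases}
\]
\end{corollary}

\noindent
Under $H_0$ a false alarm occurs with probability $\omega$, and it then leads to a number of cuts that is a random power of $\log N$. If $\varrho>0$, there are at least $(\log N)^{\vartheta\varrho+o(1)}$ false cuts with probability tending to one. The location of a cut does not depend on the threshold, so these lower bounds persist if shorter segments are given lower thresholds.

Calibrating with $\lambda_{d+2}$ keeps the number of false cuts bounded in probability.

\begin{corollary}\label{c2}
Under Assumption \ref{a4},
\[
P\{\hat R_N=K\}=\exp\big(-2(K+1)L\lambda_d-2K\ell\lambda_{d+2}\big)+o(1).
\]
If $\exp(-2L\lambda_{d+2})\to1-\omega\in(0,1)$, then $\hat R_N-K$ converges in distribution to $\NB(K,(1-\omega)^\varrho)$.
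\end{corollary}

\noindent
No threshold in this range removes the $K-R$ cuts caused by heteroscedasticity.

\section{Conclusion}\label{s5}

The number of cuts made by binary segmentation has an explicit asymptotic law in heteroscedastic linear models, and the variance structure enters it only through the integer $K$. Our results need a minimal segment length, one threshold for all segments and, under $H_A$, corner maxima of the noiseless statistic. The exact law for thresholds that depend on the segment length remains open. The constants in the proofs are far from optimal, and we make no claim about accuracy at moderate sample sizes.

\appendix
\section{The branching structure of the Brownian path}\label{appA}

Throughout the proofs
\[
n=\log N,\qquad g=1000\log n,\qquad \delta=n^{-50},\qquad h'=he^{-g}.
\]
The positive constants $C$ and $c$ may change from line to line. By Assumptions \ref{a3} and \ref{a4}, $L\asymp n$, $u^2\asymp\log n$ and $e^{-u^2/2}\le n^{-1+o(1)}$. Powers of $u$ and $g$ are therefore $n^{o(1)}$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$; examples are $e^{-cu^4}$ and $\rho^2/h'$. All bounds are uniform in the intervals involved.

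Let $q\in\{d,d+2\}$, let $B$ be a standard Brownian motion in $\mathbb R^q$, and put $O(s)=e^{-s/2}B(e^s)$ and $U=\|O\|$. Both processes are stationary, reversible and Markov. The diffusion $U$ has unit diffusion coefficient and drift $(q-1)/(2x)-x/2$. For a function $f$ let
\[
\Xi_f(s,s')=\frac{f(s)-e^{-|s-s'|/2}f(s')}{(1-e^{-|s-s'|})^{1/2}} .
\]
For fixed $s\neq s'$, the vectors $\Xi_O(s,s')$ and $O(s')$ are independent and standard normal. We call $s^*$ a \emph{summit} if $U(s^*)=\max_{|s-s^*|\le2}U(s)\in[u-1,u^2]$.

\begin{lemma}\label{l1}
(i) If $0<w\le1$ and $J$ is an interval with $|J|\le100gw$, then $P\{\max_JU\ge u-2\}\le n^{-1+o(1)}$ and
\[
P\big\{\exists s,s'\in J:\ |s-s'|\ge w,\ U(s')\ge u-2,\ \|\Xi_O(s,s')\|\ge u-2\big\}\le n^{-2+o(1)}.
\]
(ii) If $|J|\le1$, the event $F$ is determined by $O$ on $J$, and $0<\varepsilon<1$, then
\[
P\{F,\ J\text{ contains a summit}\}\le C_\varepsilon u^4|J|\,P(F)^{1-\varepsilon}.
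\]
(iii) Let $J=[s,s+w]$ with $w\le u^{-6}$, let $\chi$ be determined by $O$ up to time $s-w$, and let $0<z\le1$. Then, up to a negligible term,
\[
P\big\{u-2\le\chi\le u^2,\ |\max\nolimits_JU-\chi|\le zw^{1/2}\big\}\le Cz^{1/2}.
\]
\end{lemma}

\begin{proof}
(i) Take a grid of mesh $wu^{-8}$ in $J$. It has $n^{o(1)}$ points. Outside an event of negligible probability, $U\le u^2$ on $J$, and $O$ oscillates by at most $w^{1/2}u^{-2}$ between neighbouring grid points. Moving $s$ and $s'$ to the grid then preserves the inequalities, with $u-3$ in place of $u-2$. A standard normal vector has norm at least $u-3$ with probability at most $n^{-1+o(1)}$. The claims follow from a union bound and independence.

(ii) Condition on $O$ on $J$, and suppose that $\bar U=\max_JU\in[u-1,u^2]$. The continuations of $U$ to the right and to the left of $J$ are independent copies of the diffusion. If $J$ contains a summit, neither exceeds $\bar U$ during one unit of time. For a start at $\bar U-z$ this has probability at most $Cu^2z$. The bound is trivial if $z\ge u^{-2}$. Otherwise, note that the drift is $O(u^2)$ on $[\bar U-2u^{-2},\bar U]$, so the scale and speed densities vary by a bounded factor there. Hence the process leaves this interval at the bottom with probability at most $Cu^2z$, and its mean exit time is at most $Cz$.

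It follows that the probability in (ii) is at most $Cu^4E[(\operatorname{osc}_JU)^21_F]$. All moments of $|J|^{-1/2}\operatorname{osc}_JU$ are bounded, so H\"older's inequality gives the claim.

(iii) Outside a negligible event, $U$ oscillates by less than one on $[s-w,s+w]$. On the event in question it then stays in $[1,2u^2]$, where the drift is $O(u^2)$. Condition on the past up to $s-w$, and stop the process when it leaves $[1,2u^2]$. Its Girsanov density with respect to stopped Brownian motion has second moment at most $e^{Cu^4w}\le C$. For Brownian motion the probability is at most $Cz$, because of the independent increment over $[s-w,s]$. Now use the Cauchy--Schwarz inequality.
\end{proof}

We call $s^*$ a \emph{peak} if $U(s^*)=\max_{|s-s^*|\le g}U(s)>u$. Distinct local maxima have distinct heights almost surely, so peaks are more than $g$ apart. They form a stationary point process, whose intensity we denote by $\lambda_q^*$. The intervals $[j\delta,(j+1)\delta)$ are called \emph{cells}.

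\begin{lemma}\label{l2}
We have $\lambda_q^*=\lambda_q(1+O(u^{-4}))$. The numbers of peaks in the cells of an interval of length at most $n$ are jointly within $n^{-1+o(1)}$, in total variation, of independent Poisson variables with mean $\lambda_q^*\delta$.
\end{lemma}

\begin{proof}
Vostrikova (1981b) proved that, for fixed $t>0$,
\begin{equation}\label{vost}
P\{\max\nolimits_{[0,t]}U>u\}=\frac{u^qe^{-u^2/2}}{2^{q/2}\Gamma(q/2)}\Big\{t-\frac{qt}{u^2}+\frac4{u^2}+O(u^{-4})\Big\};
\end{equation}
see also Section 4.1 of HRZ. Compare the number of peaks in $[0,u^4]$ with
\[
\int_0^{u^4}\big(1\{\max\nolimits_{[s,s+2]}U>u\}-1\{\max\nolimits_{[s,s+1]}U>u\}\big)\,ds .
\]
Both variables are at most $u^4+1$. Let $F$ be the event that $U>u$ at two points of $[-g,u^4+g]$ that are more than one unit apart. If $U(s)\ge U(s')>u$ at such points, then $\|\Xi_O(s,s')\|\ge u/3$. So the argument for Lemma \ref{l1}(i) gives $P(F)\le\lambda_qe^{-cu^2}$. Outside $F$ both variables are at most one, and they agree unless $U>u$ somewhere within distance $3$ of $0$ or of $u^4$. The latter has probability $O(\lambda_q)$. Taking expectations, dividing by $u^4$ and using \eqref{vost} proves the first claim.

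For the second we use Theorem 2 of Arratia et al.\ (1989). For indicators $I_j$ with given neighbourhoods it bounds the distance by $4b_1+4b_2+2b_3$. Here $b_1$ is the sum of $EI_iEI_j$ over neighbours, $b_2$ is the sum of $EI_iI_j$ over distinct neighbours, and $b_3=\sum_jE|E(I_j\mid\text{non-neighbours})-EI_j|$. Let $I_j$ indicate a peak in cell $j$, and let $i,j$ be neighbours if $|i-j|\delta\le4g$. Then $b_1\le Cng\lambda_q^2\le n^{-1+o(1)}$.

If $U(s),U(s')\in[u-1,u^2]$ and $|s-s'|\ge g/2$, then
\begin{equation}\label{far}
\|\Xi_O(s,s')\|\ge u-2 .
\end{equation}
Thus $b_2\le n^{-1+o(1)}$ by Lemma \ref{l1}(i). Finally, $I_j$ and its non-neighbours depend on stretches of $O$ that are at least $g$ apart. The Gaussian transition law of $O$ over such a time is, on average, within $Ce^{-g/2}$ of the stationary law. By the Markov property, $b_3\le Cn\delta^{-1}e^{-g/2}\le n^{-2}$.
\end{proof}

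Let $\pi$ be the identity if $q=d$, and let $\pi(z)=(-\|(z_1,z_2,z_3)\|,z_4,\dots,z_{d+2})$ if $q=d+2$. The map $\pi:\mathbb R^q\to\mathbb R^d$ preserves norms and is positively homogeneous and $1$-Lipschitz. A \emph{standard path of order $q$} is a process distributed as $\pi(B)$, up to an orthogonal transformation. Everything defined below is invariant under such transformations.

\begin{lemma}\label{l3}
Let $Y$ be a Brownian bridge in $\mathbb R^d$ on $[0,1]$ from $0$ to $z$, where $\|z\|\le n$. Let $e$ be a unit vector, and let $e^\T Y$ attain its maximum $H$ at $\sigma$. The joint law of $H$ and the two paths $Y(\sigma\pm t)-Y(\sigma)$, $0\le t\le\varepsilon$, is within $Cn^2\varepsilon^{1/8}+Ce^{-n}$ of the law under which the three are independent and the paths are standard of order $d+2$.
\end{lemma}

\begin{proof}
Given $(\sigma,H)$, the processes $H-e^\T Y(\sigma\pm t)$ are independent three-dimensional Bessel bridges starting at $0$ (Williams, 1974; Asmussen et al., 1995). That is, they are norms of three-dimensional Brownian bridges. The part of $Y$ orthogonal to $e$ is independent of $e^\T Y$. So, given $(\sigma,Y(\sigma))$, the two paths are rotated images under $\pi$ of independent Brownian bridges in $\mathbb R^{d+2}$, of durations $\sigma$ and $1-\sigma$.

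Outside an event of probability $Ce^{-n}$, we have $\|Y\|\le2n$, and $Y$ moves by at most $2n\varepsilon^{1/8}$ within time $\varepsilon^{1/4}$ of either end. Also $P\{H>x\}=\exp(-2x(x-e^\T z))$ for $x\ge\max(0,e^\T z)$, so $P\{H\le x\}\le2x(x+n)$. The same bound holds for $H-e^\T z$. Hence both durations exceed $\varepsilon^{1/4}$, except with probability $Cn^2\varepsilon^{1/8}+Ce^{-n}$.

On $[0,\varepsilon]$, a bridge of duration at least $\varepsilon^{1/4}$ and displacement at most $4n$ is within $Cn\varepsilon^{1/4}$ of Brownian motion. This follows by comparing the two Gaussian laws at time $\varepsilon$.
\end{proof}

A \emph{side} with \emph{range} $[s_0,s_1]$, where $s_0\ge\log h$ and $s_1\le n$, is a continuous path $X(t)\in\mathbb R^d$, $0\le t\le e^{s_1-g}$, with $X(0)=0$. For $s\in[s_0-g,s_1-g]$ put $f(s)=e^{-s/2}X(e^s)$ and $U(s)=\|f(s)\|$, and let $\mathcal E=\{s:U(s)\ge u-1\}$. The side is \emph{regular} if it satisfies (R1)--(R4) below.
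\begin{itemize}
\item[(R1)] $U\le u^2$, and $\|X(t)-X(t')\|\le n(|t-t'|\vee1)^{1/2}$ for $t,t'\ge e^{s_0-g}$.
\item[(R2)] $\mathcal E\subset[s_0+4g,s_1-4g]$, and no two points of $\mathcal E$ have distance in $[g/2,4g]$.
\end{itemize}
Under (R2), $\mathcal E$ splits into \emph{clusters} of diameter less than $g/2$, which are more than $4g$ apart. The remaining conditions concern the maximizer $s^*$ of $U$ in each cluster.
\begin{itemize}
\item[(R3)] $|U(s^*)-u|\ge n^{-16}$, the distance from $s^*$ to $\delta\mathbb Z$ is at least $\delta n^{-4}$, and
\[
U(s^*)-U(s)\ge n^{-16}\min(1,|s-s^*|^{1/2})
\]
for all $s$ in the cluster with $|s-s^*|\ge N^{-2}$.
\item[(R4)] $\|\Xi_f(s,s^*)\|\le u-1$ whenever $e^{-2g}\le|s-s^*|\le2g$.
\end{itemize}
With $t=e^s$ and $t^*=e^{s^*}$, the vector in (R4) is
\begin{equation}\label{xi}
\frac{X(t)-(t/t^*)X(t^*)}{(t(t^*-t)/t^*)^{1/2}}\quad(t<t^*),\qquad
\frac{X(t)-X(t^*)}{(t-t^*)^{1/2}}\quad(t>t^*).
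\end{equation}
So (R4) says that one cut at $t^*$ removes the whole cluster.

\begin{lemma}\label{l4}
A side whose path is standard of order $q$ is regular with probability at least $1-n^{-1+o(1)}$.
\end{lemma}

\begin{proof}
We may take $f=\pi(O)$. Condition (R1) fails with negligible probability. Condition (R2) fails with probability at most $n^{-1+o(1)}$, by \eqref{far} and Lemma \ref{l1}(i) applied to $O(n)$ intervals. Under (R1) and (R2), every $s^*$ is a summit.

The first part of (R3) fails with probability at most $n^{-7+o(1)}$, by Lemma \ref{l1}(iii) with $\chi=u$ and $w=u^{-6}$. The second fails with probability at most $n^{-3+o(1)}$, by Lemma \ref{l1}(ii).

Suppose that the third part fails at $s$. Let $w$ be the largest power of $2$ not exceeding $\min(|s-s^*|/3,u^{-6})$. The dyadic intervals of length $w$ containing $s$ and $s^*$ are at least $w$ apart, and the maxima of $U$ over them differ by at most $Cu^3n^{-16}w^{1/2}$. For a given pair of intervals this has probability at most $n^{-8+o(1)}$, by Lemma \ref{l1}(iii). There are $n^{1+o(1)}$ pairs with $|s-s^*|\ge u^{-6}$. Otherwise the pair lies in an interval of length $Cw$ that contains a summit. There are $O(n/w)$ such pairs for each of the $O(n)$ values of $w$. Lemma \ref{l1}(ii) with $\varepsilon=1/2$ bounds their total contribution by $n^{2-4+o(1)}$.

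For (R4), the properties of $\pi$ give $\|\Xi_f\|\le\|\Xi_O\|$. Failure with $|s-s^*|\ge1/4$ has probability at most $n^{-1+o(1)}$, by Lemma \ref{l1}(i). For failure with $w\le|s-s^*|\le2w$, where $w\le1/4$, cover all such pairs by $O(n/w)$ intervals of length $4w$. Parts (i) and (ii) of Lemma \ref{l1} bound the probability by $n^{1-2(1-\varepsilon)+o(1)}$. There are $O(g)$ dyadic values of $w$, and $\varepsilon$ is arbitrary.
\end{proof}

Next we define the offspring of a side. Let $t_j=e^{j\delta}$ and $e_j=X(t_j)/\|X(t_j)\|$. Let $\sigma_j$ maximize $e_j^\T X$ on $[t_j,t_{j+1}]$, and put $H_j=t_j^{-1/2}e_j^\T X(\sigma_j)$. We call $\sigma_j$ a \emph{child of scale} $j\delta$ if
\[
s_0\le j\delta\le s_1-3g,\qquad H_j>u,\qquad H_j\ge H_i\ \text{ whenever }|i-j|\delta\le g .
\]
A child has two sides of its own, with paths $X(\sigma_j\pm t)-X(\sigma_j)$ and range $[\log h,j\delta]$. Iterating this defines the \emph{descendants}. There are finitely many, since the scale drops by at least $3g$ in each generation.

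\begin{lemma}\label{l5}
(i) On a regular side, the children correspond one to one to the clusters with $U(s^*)>u$. In this correspondence $s^*$ lies in cell $j$, and $|\sigma_j-e^{s^*}|\le1$.

(ii) For a standard path of order $q$, the joint law of the scales and sides of the children is within $n^{-1+o(1)}$ of the following law. The numbers of children of the permitted scales $j\delta$ are independent Poisson variables with mean $\lambda_q^*\delta$. Given these, all their sides are independent and standard of order $d+2$.
\end{lemma}

\begin{proof}
(i) By (R1), $\|X(t)-X(t_j)\|\le Cn(\delta t_j)^{1/2}$ on $[t_j,t_{j+1}]$. A second order expansion of the norm shows that $H_j$ and the maximum of $U$ on cell $j$ differ by at most $Cn^2\delta=Cn^{-48}$, whenever one of them exceeds $2$. By (R3), a cluster maximum differs from $u$ by at least $n^{-16}$. If it exceeds $u$, it also exceeds the maximum on every other cell within distance $g$ by at least $n^{-16}(\delta n^{-4})^{1/2}=n^{-43}$. This proves the correspondence.

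Let $t^*=e^{s^*}$ and $e^*=X(t^*)/\|X(t^*)\|$, and take $t\in[t_j,t_{j+1}]$ with $|t-t^*|\ge1$. By (R3),
\[
e^{*\T}(X(t^*)-X(t))\ge\|X(t^*)\|-\|X(t)\|\ge(cn^{-16}-Cu^2\delta^{1/2})|t-t^*|^{1/2}.
\]
Since $\|e_j-e^*\|\le Cn\delta^{1/2}$, replacing $e^*$ by $e_j$ changes the left side by at most $Cn^{-23}|t-t^*|^{1/2}$. So it stays positive, and $t\ne\sigma_j$.

(ii) There are $O(n^{51})$ cells. Condition on all the $X(t_j)$. The standardized increments between them are at most $n$, except with negligible probability. If $q=d$, the pieces of $X$ are independent Brownian bridges. If $q=d+2$, they are such bridges conditioned on their first coordinate not vanishing. In that case, with probability $1-O(n^{-9})$, the first coordinate of every $X(t_j)$ has modulus at least $n^{-20}t_j^{1/2}$. Each conditioning then removes an event of probability at most $e^{-n^{10}}$, and can be dropped.

Apply Lemma \ref{l3} to every cell, with $\varepsilon=e^{-g}/\delta=n^{-950}$, and add the errors. Up to $O(n^{-2})$ in total variation, the local paths at all the $\sigma_j$ are independent, standard of order $d+2$, and independent of $(H_j)$. The scales of the children are a function of $(H_j)$. By (i) and Lemma \ref{l4}, they mark exactly the cells that contain peaks, except with probability $n^{-1+o(1)}$. Lemma \ref{l2} completes the proof.
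\end{proof}

Let $\mathcal N$ be the number of descendants of a side, with $\mathcal N=\infty$ if this side or a side of some descendant is not regular. Put $r^*=\lambda_d^*/\lambda_{d+2}^*$, $p_t=\exp(-2\lambda_{d+2}^*t)$ and $F_t(z)=p_t/(1-(1-p_t)z)$. Differentiation gives
\begin{equation}\label{yule}
\partial_t\log F_t(z)=2\lambda_{d+2}^*(zF_t(z)-1),\qquad F_0=1 .
\end{equation}

\begin{lemma}\label{l6}
For a standard path of order $q$ and $s_0\le s_1$, the law of $\mathcal N$ is within $o(1)$ of the law with generating function
\begin{equation}\label{pgf}
\exp\Big(\lambda_q^*\int_{s_0}^{s_1}\big(zF_{s-\log h}(z)-1\big)ds\Big)
=\Big(\frac{F_{s_1-\log h}(z)}{F_{s_0-\log h}(z)}\Big)^{\lambda_q^*/(2\lambda_{d+2}^*)} .
\end{equation}
\end{lemma}

\begin{proof}
The equality follows from \eqref{yule}. For $q=d+2$ and range $[\log h,s]$, \eqref{pgf} equals $F_{s-\log h}^{1/2}$. Let $E(s)$ be the supremum of the total variation errors for such sides with upper end at most $s$. A child of scale $s$ with two independent standard sides contributes one plus its descendants. The law of this number is within $2E(s)$ of the law with generating function $zF_{s-\log h}$.

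Now consider a side of order $q$. On the event that it is regular, $\mathcal N$ is the sum of the contributions of its children. We apply Lemmas \ref{l4} and \ref{l5}(ii), and replace each contribution as above. This gives a compound Poisson law, which differs from \eqref{pgf} only in that the integral is replaced by a Riemann sum over $[s_0,s_1-3g]$. By \eqref{yule}, the law with generating function $F_t$ is $2\lambda_{d+2}^*$-Lipschitz in $t$. So this difference costs $O(g\lambda_q^*)\le n^{-1+o(1)}$. Altogether the error for the side is at most
\[
n^{-1+o(1)}+2\lambda_{d+2}^*\int_{\log h}^{s_1}E(s)\,ds,
\]
where we used $\lambda_q^*\le\lambda_{d+2}^*$. Gronwall's inequality bounds first $E$, and then this expression, by $n^{-1+o(1)}\exp(2L\lambda_{d+2}^*)$. This tends to zero by Assumption \ref{a4}.
\end{proof}

\section{Proofs of Theorems \ref{t1} and \ref{t2} and their corollaries}\label{appB}

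We treat both hypotheses together, with $K=0$ under $H_0$. Under $H_A$ put $m=\Delta^{-2}$ and $\bar m=m\vee h$. With probability tending to one,
\begin{equation}\label{good}
\begin{gathered}
\Big\|\sum_{i\le k}x_i\epsilon_i-\Gamma_N(k)\Big\|\le n\rho,\qquad
\|Q(I)-EQ(I)\|\le n^2(|I|^{1/2}+\rho),\\
\|\hat V_k-V_k\|\le n\rho\min(\rho,1/\Delta),\qquad
\|W(t)-W(t')\|\le n(|t-t'|\vee1)^{1/2}
\end{gathered}
\end{equation}
for all $k$, $I$, $t$ and $t'$. We work on this event. Then $\|Q(I)\|\le C(|I|+n^4\rho)$ for all $I$. If $|I|\ge h'/2$, then $Q(I)$ and $\hat V(I)$ equal their non-random counterparts up to negligible relative errors.

The statistic $T_{a,b}$ is invariant under replacing $y_i$ by $y_i-x_i^\T\beta$ for any $\beta$, under invertible linear maps of the covariates, and under time reversal. Let $k$ be admissible, $l_1=k-a$ and $l_2=b-k$. Since $(I_d-\Pi)(I_d-\Pi)^\T+\Pi\Pi^\T\ge I_d/2$, we have $\Sigma\ge c\min(l_1,l_2)I_d$. Writing $Z=(I_d-\Pi)S(a,k]-\Pi S(k,b]$ gives
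\begin{equation}\label{crude}
T_{a,b}(k)\le C\Big(\frac{l_2}{l_1+l_2}\Big)^{1/2}\frac{\|S(a,k]\|}{l_1^{1/2}}
+C\Big(\frac{l_1}{l_1+l_2}\Big)^{1/2}\frac{\|S(k,b]\|}{l_2^{1/2}} .
\end{equation}

We first locate the $K$ cuts that follow the noiseless recursion. Subtract $x_i^\T\beta_0$ from the responses, and let
\[
\xi(k)=N^{-1}\big(\Delta^{-1}S(0,k],\,Q(0,k],\,\hat V_k\big),\qquad \bar\xi(t)=\int_0^t(A\gamma,A,D).
\]
There is a fixed rational function $\Phi$ with $T_{a,b}^2(k)=N\Delta^2\Phi(\xi(a),\xi(k),\xi(b))$ and $\phi_{t_1,t_2}(t)=\Phi(\bar\xi(t_1),\bar\xi(t),\bar\xi(t_2))$. Suppose that $\kappa_j$ is the cut of $(t_1,t_2)$. Let $\nabla_j$ be the gradient of $\Phi$ at this point with respect to the first component of its middle argument. It is the noiseless value of $2\Sigma^{-1}Z$, so $\nabla_j\neq0$. For $\pm(t-N\kappa_j)\ge0$ define
\[
\Psi_j(t)=\nabla_j^\T\big(\Gamma_N(t)-\Gamma_N(N\kappa_j)\big)+\Delta\phi_{t_1,t_2}'(\kappa_j\pm)(t-N\kappa_j).
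\]
Let $v_j$ maximize $\Psi_j$ over $|t-N\kappa_j|\le nm$. On each side of $N\kappa_j$, and near it, the increments of $\Psi_j$ are proportional to those of one component of $\tilde W_j$. Here $\tilde W_j$ is $W$ plus a linear drift of slope $O(\Delta)$ on each side.

\begin{lemma}\label{l7}
(i) $|v_j-N\kappa_j|/m$ converges in distribution to a positive finite variable. The paths $\tilde W_j(v_j\pm t)-\tilde W_j(v_j)$, $0\le t\le me^{-g}$, are within $o(1)$ of independent standard paths of order $d+2$. Moreover
\begin{equation}\label{shell}
\sup\big\{|t|^{-1/2}\|W(v_j+t)-W(v_j)\|:\ \bar me^{-g}\le|t|\le2\bar me^{2g}\big\}=o_P(u).
\end{equation}
(ii) With probability tending to one, binary segmentation reproduces the steps of the noiseless recursion, with cuts $\hat k_j$ that satisfy $\psi(|\hat k_j-v_j|)\le(h')^{1/2}$, where $\psi(t)=t^{1/2}+\Delta t$.
\end{lemma}

\begin{proof}
(i) On an interval that expands to $\mathbb R$, the process $m^{-1/2}\Psi_j(N\kappa_j+mt)$ has the law of a fixed two-sided Brownian motion with negative drift in both directions. This gives the first claim. Condition on $\tilde W_j$ at the times $N\kappa_j+im$, $i\in\mathbb Z$. With probability arbitrarily close to one, the maximum lies in one of boundedly many of the resulting bridges. Which one is determined by their maxima. So Lemma \ref{l3}, with $\varepsilon=e^{-g}$, gives the second claim.

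For a Brownian motion, the supremum of $\|B(t)\|/t^{1/2}$ over a range of logarithmic length $O(g)$ is $O_P((\log g)^{1/2})=o_P(u)$. For $|t|\le m$ apply this to the bridges in the proof of Lemma \ref{l3}. For $|t|\ge m$ apply it to $W$ started at $N\kappa_j$. The drift, the times beyond the ends of the bridges and the change of starting point contribute $O_P(1)$. This proves \eqref{shell}.

A three-dimensional Bessel process eventually exceeds $t^{1/2}/\log^2(1/t)$ as $t\to0$ (Dvoretzky and Erd\H{o}s, 1951). Together with the Bessel bridge representation, the uniqueness of the maximum and the negative drift, this shows that, with probability tending to one,
\begin{equation}\label{margin}
\Psi_j(v_j)-\Psi_j(t)\ge n^{-3}\psi(|t-v_j|),\qquad 1\le|t-v_j|\le N/n .
\end{equation}

(ii) We use induction along the recursion, so assume that $a/N$ and $b/N$ are within $N^{-c}$ of $t_1$ and $t_2$. By \eqref{good}, $\max_k\|\xi(k)-\bar\xi(k/N)\|\le N^{-c}$. By \eqref{crude}, $T^2_{a,b}(k)\le C(\Delta^2\min(l_1,l_2)+n^2)$, which controls the points near the ends. Assumption \ref{a6} now shows that the maximum of $T_{a,b}^2$ is of order $N\Delta^2$, so it exceeds $u^2$, and that $|\hat k_j/N-\kappa_j|\le CN^{-c}$.

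Take $k$ and $k'$ within $CN^{1-c}$ of $N\kappa_j$, and let $t=|k-k'|$. By \eqref{good},
\[
N\Delta(\xi(k)-\xi(k'))=N\Delta\big(\bar\xi(\tfrac kN)-\bar\xi(\tfrac{k'}N)\big)+(\Gamma_N(k)-\Gamma_N(k'),0,0)+O(n^2\rho+\Delta n^2t^{1/2}).
\]
The gradient of $\Phi$ is within $O(N^{-c})$ of its noiseless value, and $n^2t^{1/2}\le n^{-4}t+n^8$. So the mean value theorem gives
\[
\big|\Delta^{-1}(T^2_{a,b}(k)-T^2_{a,b}(k'))-(\Psi_j(k)-\Psi_j(k'))\big|\le C(n^{-4}\psi(t)+n^8\rho).
\]
With $k=\hat k_j$, $k'=\lfloor v_j\rfloor$ and \eqref{margin}, we get $\psi(|\hat k_j-v_j|)\le Cn^{11}\rho\le(h')^{1/2}$.
\end{proof}

We now attach sides to the time axis. The \emph{initial sides} are:
\begin{itemize}
\item the two \emph{end sides} $W(t)$ and $W(N-t)-W(N)$, with range $[\log h,n]$;
\item the $2K$ \emph{outer sides} $W(N\kappa_j\pm t)-W(N\kappa_j)$, with range $[\log\bar m+2g,n]$;
\item the $2K$ \emph{inner sides} $\tilde W_j(v_j\pm t)-\tilde W_j(v_j)$, with range $[\log h,\log m]$.
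\end{itemize}
The inner sides are omitted if $m<h$. Every side, initial or not, starts at a time, its \emph{anchor}, and points right or left. In this way descendants become points of $[0,N]$. The \emph{domain} of a side consists of the times in its direction within distance $e^{s_1-g}$ of the anchor. For an outer side we keep only those at distance at least $e^{s_0}$. Let $\mathcal N^{\rm all}$ be the sum of $\mathcal N$ over the initial sides.

\begin{lemma}\label{l8}
$P\{\mathcal N^{\rm all}<\infty,\ \hat R_N\ne K+\mathcal N^{\rm all}\}\to0$. Apart from the same exceptional probability, if $\mathcal N^{\rm all}<\infty$, the cuts other than the $\hat k_j$ correspond one to one to the descendants and lie within $h'$ of them.
\end{lemma}

\begin{proof}
Assume that all sides are regular. The output does not depend on the order in which segments are processed, so we make the cuts $\hat k_j$ first. We prove by induction that each later cut lies within $h'$ of a descendant that has not been found before, and that is a child of an \emph{active} side. A side is active if it is initial or belongs to a descendant already found.

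By (R2) and Lemma \ref{l5}(i), the following geometric fact holds. If a descendant has scale $s$, then its own descendants lie within $2e^{s-4g}$ of it. All other descendants, the $v_j$, $0$ and $N$ are at distance at least $e^s/2$.

\emph{Step 1: partial sums.} Consider the segments between $\hat k_j$ and $\hat k_{j+1}$, where $\hat k_0=0$ and $\hat k_{K+1}=N$. Subtract from the responses the regression function that holds on $(N\kappa_j,N\kappa_{j+1}]$. All the intervals used below extend beyond this stretch by at most $2nm+(mh')^{1/2}$. So \eqref{good} gives
\begin{equation}\label{mod}
\|S(I)\|\le Cn(|I|\vee h')^{1/2}.
\end{equation}
By Lemma \ref{l7}(i) we may assume that $D$ is constant between the anchor of any initial side and the far end of its domain. Transform the covariates so that $D=I_d$ there. For an interval $I$ in this stretch, $S(I)$ differs from the increment of $W$, or of $\tilde W_j$ for an inner side, by at most
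\begin{equation}\label{err}
Cn^4\rho+C\Delta|I|\,1\{\text{the side is inner}\}\le Ce^{-g/2}(|I|\vee h')^{1/2}.
\end{equation}
Now let $k$ be admissible in a current segment $(a,b]$.

\emph{Step 2: points outside all domains.} Suppose that $k$ is farther than $Ne^{-g}$ from $N\kappa_j$ and $N\kappa_{j+1}$. The ends $a$ and $b$ are within $CNe^{-4g}$ of these two times. By \eqref{crude} and \eqref{mod}, $T_{a,b}(k)$ is bounded by $o(1)$ plus a multiple of the standardized increments of $\Gamma_N$ from these non-random times to $k$. Their logarithmic range is at most $g$, so their supremum is $o_P(u)$.

The only other case is that $t=|k-v_j|$ lies in the range of \eqref{shell} for some $j$. One end of the segment is then within $Ce^{-g}t$ of $v_j$, and the other is at distance at least $e^gt$. The observations on the wrong side of $N\kappa_j$ contribute at most $C\Delta|v_j-N\kappa_j|^{1/2}+o(1)=O_P(1)$ to \eqref{crude}. The rest is $o_P(u)$ by \eqref{shell} and \eqref{mod}.

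Neither bound depends on the stage of the algorithm. So we may assume that $T_{a,b}(k)<u$ at all such points.

From now on, $k$ lies in the domain of an active side, but not in the domain of a side of one of its found children. By symmetry we let the side point right. Let $v$ be its anchor and $X$ its path, and put $t=k-v$.

\emph{Step 3: points near a found child.} Suppose that $|\log t-s|\le g$ for a found child of scale $s$, and let $t^*=e^{s^*}$ be as in Lemma \ref{l5}(i). Then $|t-t^*|\ge e^{s-g}-1$.

If $t<t^*$, then $a$ and $b$ are within $Ce^{s-4g}$ of $v$ and $v+t^*$. Therefore $\Pi=(t/t^*)I_d+O(e^{-4g})$ and $\Sigma=(t(t^*-t)/t^*)(I_d+O(e^{-g}))$. If $t>t^*$, then $a$ is within $Ce^{s-4g}$ of $v+t^*$, and $b-a\ge ce^{s+4g}$. Therefore $\Sigma=(t-t^*)(I_d+O(e^{-g}))$ and $\|\Pi S(a,b]\|\le Cne^{-g}(t-t^*)^{1/2}$.

In both cases \eqref{xi}, \eqref{mod} and \eqref{err} give $T_{a,b}(k)=\|\Xi_f(\log t,s^*)\|+o(1)$. This is less than $u$ by (R4).

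\emph{Step 4: the remaining points.} Suppose that $|\log t-s|>g$ for the scale $s$ of every found child. The geometric fact gives
\begin{equation}\label{sep}
|a-v|\vee h'\le Ce^{-g}t,\qquad b-a\ge ce^gt .
\end{equation}
Fix such a value $t=t_0$. For functions of $k$ on $t_0/2\le k-v\le2t_0$, define the submultiplicative norm
\[
\|F\|_*=\max_k\|F(k)\|+\max_{|k-k'|\ge h'/2}\|F(k)-F(k')\|\,\big(t_0/|k-k'|\big)^{1/2}.
\]
With $t=k-v$, the bounds \eqref{good} and \eqref{mod}--\eqref{sep} give
\begin{gather*}
\|f(\log t)\|_*\le Cn,\qquad \|\Pi\|_*\le Ct_0/(b-a),\qquad \|\hat V(a,k]/t-I_d\|_*\le Ce^{-g},\\
\|t^{-1/2}(S(a,k]-X(t))\|_*+\|t^{-1/2}\Pi S(a,b]\|_*\le Cne^{-g/2}.
\end{gather*}
Since also $\|\hat V(k,b]\|_*\le C(b-a)$, we have $\|\Sigma/t-I_d\|_*\le Ce^{-g}$. Expanding $(\Sigma/t)^{-1/2}$ in a power series yields
\begin{equation}\label{holder}
T_{a,b}(k)=\|f(\log t)+\eta(k)\|,\qquad\|\eta\|_*\le Cn^2e^{-g/2}\le n^{-100}.
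\end{equation}

\emph{Step 5: the next cut.} Suppose that the algorithm cuts $(a,b]$ at $k$. By Steps 2 and 3, $k$ is a point of Step 4, so $U(\log t)\ge u-n^{-100}$. By (R3), $\log t$ lies in a cluster whose maximum exceeds $u$. This cluster corresponds to a child, which has not been found, by the condition of Step 4.

Let $k^*=\lfloor v+t^*\rfloor$. By (R2), $k^*$ is admissible in the same segment and is also a point of Step 4. Thus $T_{a,b}(k)\ge T_{a,b}(k^*)$. Rounding $t^*$ changes $U$ by at most $Cn(t^*)^{-1/2}$.

If $|k-k^*|\ge t^*/3$, then \eqref{holder} gives $U(s^*)-U(\log t)\le3n^{-100}$, contradicting (R3). If $h'/2\le|k-k^*|<t^*/3$, we use the inequality
\[
\big|\,\|z+\eta\|-\|z\|-\|z'+\eta'\|+\|z'\|\,\big|\le\|\eta-\eta'\|+2\|\eta\|\,\|z-z'\|,
\]
valid for $\|z\|,\|z'\|\ge2$ and $\|\eta\|\le1$. It follows by integrating the gradient of the norm. With \eqref{holder} it gives
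\[
U(s^*)-U(\log t)\le Cn^{-99}\big(|k-k^*|/t^*\big)^{1/2},
\]
again contradicting (R3). So $|k-k^*|<h'/2$, and $k$ is within $h'$ of the child. This completes the induction.

Finally, suppose that some descendant has not been found. Then some active side has a child that has not been found. Its point $k^*$ is admissible and falls under Step 4. By (R3) and \eqref{holder}, $T_{a,b}(k^*)>u$. So the algorithm does not stop until every descendant has been found.
\end{proof}

\noindent{\bf Proof of Theorems \ref{t1} and \ref{t2}.}
The sides attached to different $N\kappa_j$ use disjoint increments of $W$, and so do two opposite outer sides. The inner sides at $N\kappa_j$ use, with probability tending to one, only increments within distance $nm$. The variable $\mathcal N$ of an outer side depends only on its path from time $\bar me^g$ on. Given the increments within distance $nm$, the value of the path at that time is Gaussian with mean $O_P((nm)^{1/2})$ and covariance $(\bar me^g-nm)I_d$. This is within $o_P(1)$ of its unconditional law. Hence the variables $\mathcal N$ of the initial sides are asymptotically independent in total variation.

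Now apply Lemmas \ref{l6} and \ref{l7}(i). Replacing $\log\bar m+2g$ by $\log\bar m$ in \eqref{pgf} costs $O(g\lambda_d)=o(1)$. So $\mathcal N^{\rm all}$ is within $o(1)$ of the law with generating function
\[
F_L^{r^*}\,(F_L/F_\ell)^{Kr^*}\,F_\ell^K=F_L^{(K+1)r^*}F_\ell^{K(1-r^*)} .
\]
The three factors on the left come from the end, outer and inner sides. In particular $P\{\mathcal N^{\rm all}<\infty\}\to1$, and by Lemma \ref{l8} the same approximation holds for $\hat R_N-K$. The statement about locations follows from Lemmas \ref{l7} and \ref{l8}, since all descendants lie within $Ne^{-g}$ of the $N\kappa_j$.

It remains to simplify the parameters. The law $\NB(r,e^{-x})$ is Poisson with random mean $(e^x-1)G_r$, where $G_r$ is Gamma distributed with shape $r$. By Lemma \ref{l2}, $r^*\sim d/u^2\to0$ and $L|\lambda^*_{d+2}-\lambda_{d+2}|=O(u^{-2})$. So passing to the parameters in the theorems multiplies the bounded shapes, and the scales, by $1+o(1)$. The Hellinger affinity of two Gamma laws is $\Gamma((r+r')/2)/(\Gamma(r)\Gamma(r'))^{1/2}$ for a change of shape, and $(2\varsigma^{1/2}/(1+\varsigma))^r$ for a change of scale by the factor $\varsigma$. Both tend to one, since $r\Gamma(r)$ extends to a positive continuous function on $[0,\infty)$. \qed

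\medskip
\noindent{\bf Proof of Corollaries \ref{c1} and \ref{c2}.}
In Corollary \ref{c1} put $\mu=-\log(1-\omega)$. Then $u^2\sim2\log n$ and $2L\lambda_{d+2}\sim\mu u^2/d\sim\vartheta\log n$ with $\vartheta<1$. So Assumption \ref{a4} holds.

As $r\to0$, $-r\log G_r$ converges in distribution to a standard exponential variable $\mathcal X$. Hence the logarithm of the random Poisson mean of $Y_1$, divided by $\vartheta\log n$, converges to $1-\mathcal X/((K+1)\mu)$. The positive part of the corresponding ratio for $Y_2$ converges to $\varrho$. This proves Corollary \ref{c1}.

The first claim of Corollary \ref{c2} is the formula for $P\{Y_1=Y_2=0\}$, combined with $d\lambda_{d+2}/u^2\sim\lambda_d$. In the second claim $L\lambda_{d+2}$ is bounded and $L\lambda_d\to0$. So $P\{Y_1=0\}\to1$, while $e^{-2\ell\lambda_{d+2}}\to(1-\omega)^\varrho$. \qed

\end{document}
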